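\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tg}{\mathrm{targ}}
\newcommand{\GN}{\mathrm{GN}}

\title{Sharp Curvature Thresholds for Gauss-Newton Temporal Difference Learning and Fitted Q-Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gauss-Newton Temporal Difference (GNTD) learning takes a single Gauss-Newton step on the regression problem that fitted Q-iteration (FQI) solves to convergence. We determine how much misspecification it tolerates on a smooth nonlinear model, and whether further steps increase this tolerance. For on-policy evaluation with discount factor $\gamma$, the answer depends on the product $\chi=\kappa\eta$ of the curvature of the model and its distance from the true Q function. If $\chi<\frac{1-\gamma}{1+\gamma}$, the GNTD flow converges exponentially to a unique fixed point on an explicit neighborhood of the best parameter. If $\frac{1-\gamma}{1+\gamma}<\chi<1-\gamma$, it can cycle, but its limiting error is at most $(1+\gamma)\eta/\sqrt{1-\gamma^2}$. If $\chi>1-\gamma$, it can diverge to infinity from the best parameter itself, and so can TD, gradient TD and Newton's method. We also find the exact worst-case error, region of attraction and convergence rate. The thresholds, the error and the region are the same for every target update period, from GNTD to warm-started FQI. Below the first threshold, stochastic GNTD reaches its fixed point with $\tilde{\mathcal O}(\varepsilon^{-1})$ samples, without Bellman completeness.
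\end{abstract}

\section{Introduction}
Most reinforcement learning methods estimate the Q function $Q^\pi$ of a policy within a parametric model $Q(\theta)$ that does not contain it. For linear models the price of this misspecification is well understood. On-policy Temporal Difference (TD) learning \cite{sutton} converges, and its error is at most $\eta/\sqrt{1-\gamma^2}$, where $\eta$ is the distance from $Q^\pi$ to the model \cite{tvr97,tvr99}. For nonlinear models, the spiral of Tsitsiklis and Van Roy \cite{tvr97} shows that TD can diverge. This paper locates the boundary between these two behaviors for Gauss-Newton methods.

Let $T^\pi$ be the Bellman operator and $\mu$ the stationary distribution. The methods of interest repeatedly decrease the loss
\begin{equation}\label{eq:loss}
\mathcal L_\mu(\theta;\theta_\tg)=\|Q(\theta)-T^\pi Q(\theta_\tg)\|_\mu^2
\end{equation}
in $\theta$ and then refresh the target $\theta_\tg$. TD uses one gradient step per target, whereas fitted Q-iteration (FQI) \cite{riedmiller,munos} solves the regression problem. Ke, Zhang and Wen \cite{gntd} suggested that the inexactness of the single step explains the divergence of TD. They proposed Gauss-Newton TD (GNTD), which uses one Gauss-Newton step, as an intermediate method.

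For smooth models, their error bound has a floor proportional to $\varepsilon_{\mathcal F}/(1-\gamma)$, where $\varepsilon_{\mathcal F}$ is the worst fitting error of the linearized regression over all parameters. This quantity can be large even when $\eta=0$. In fact, for bounded models with a uniformly nondegenerate Jacobian, every parameter has error at most $\varepsilon_{\mathcal F}/(1-\gamma)$ (Proposition \ref{prop:floor}). We therefore ask:
\begin{quote}
\emph{How far may $Q^\pi$ lie from a curved model before GNTD fails, and how much of this failure is due to taking only one step per target?}
\end{quote}
The first part is answered by Table \ref{tab}, in which $\kappa$ is the curvature of the model. The answer to the second part is that, in the worst case, none of it is. The same table holds however long the target is kept fixed.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
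$\chi=\kappa\eta$ & Behavior & Worst-case limiting error\\
\midrule
$\chi<\frac{1-\gamma}{1+\gamma}$ & converges to a unique fixed point & $R_-$\\[3pt]
$\frac{1-\gamma}{1+\gamma}<\chi<1-\gamma$ & stays accurate, need not converge & $R_-$\\[3pt]
$\chi>1-\gamma$ & can diverge from the best parameter & $\infty$\\
\bottomrule
\end{tabular}
\caption{The three regimes. The radii $R_\pm$ are defined in \eqref{eq:radii}, and $R_-\le(1+\gamma)\eta/\sqrt{1-\gamma^2}$. The first two rows hold on the connected neighborhood of the best parameter where the error is below $R_+$.}
\label{tab}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We extend the Tsitsiklis--Van Roy theorem to curved models, for GNTD, warm-started FQI and every target period in between (Theorems \ref{thm:acc} and \ref{thm:conv}). The main step is to show that all these methods contract one Poincar\'e-type metric. No reversibility, Bellman completeness or large-width limit is needed.
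\item We show that both thresholds, both radii and the convergence rates are exact for every $\gamma\in(0,1)$ and every target period (Theorem \ref{thm:sharp}). Plain TD has no such guarantee, even on a flat model containing $Q^\pi$ (Proposition \ref{prop:td}). The guarantee thus comes from the Gauss-Newton metric, and a more accurate inner solve does not extend it.
\item Below the first threshold, we prove an $\tilde{\mathcal O}(\varepsilon^{-1})$ sample complexity for the stochastic algorithm of \cite{gntd}, with step size and damping independent of $\varepsilon$ (Theorem \ref{thm:sample}).
\end{itemize}

\subsection{Related Work}
The closest result is due to Agazzi and Lu \cite{agazzi}. They prove that TD on an under-parameterized model $\alpha Q(\theta)$ converges once $\alpha$ exceeds an unspecified constant, with the error bound of linear TD on the initial tangent space plus $\mathcal O(1/\alpha)$. Scaling divides the curvature by $\alpha$, so this is the limit $\chi\to0$. Analyses of wide networks \cite{cai,kwz} also rely on near-linearity, and \cite{kwz} obtains $\tilde{\mathcal O}(\varepsilon^{-1})$ complexity in that regime. Other guarantees use reversibility \cite{ollivier}, homogeneity or a well-conditioned over-parameterized model \cite{bb}, or a regularized mean-field limit \cite{settai}. The classical bounds for FQI involve the inherent Bellman error \cite{munos}. Nonlinear gradient TD \cite{maei} and Zap Q-learning \cite{zap} drive down a norm of the semi-gradient, which need not control the value error. Preconditioning TD by the Gauss-Newton matrix also appears in \cite{dabney}. To our knowledge, no sharp condition in terms of curvature and approximation error was known for any of these methods. Our divergent examples are modifications of the spiral of \cite{tvr97}, which was generalized in \cite{bb}.

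Several geometric ideas come from elsewhere. In least squares, which is the case $\gamma=0$, the local behavior of Gauss-Newton is governed by curvature times residual \cite[Chapter 9]{bjorck}. Our $\kappa$ is the intrinsic curvature of Bates and Watts \cite{bates}. The same product appears in Lubich's analysis of projected evolution equations \cite{lubich}. Lemma \ref{lem:normal} is a local form of Federer's inequality for sets of positive reach \cite{federer}, and we follow the method of contraction metrics \cite{lohmiller}. Projected strongly monotone flows are known to contract when the monotonicity constant exceeds the curvature times a uniform bound on the vector field \cite{wadippuli}. Here, the natural bound $(1+\gamma)R_-$ on the field would lead to the requirement $\chi=\mathcal O((1-\gamma)^{3/2})$, which misses the order of the true threshold.

\section{Gauss-Newton Methods between TD and FQI}
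\subsection{Preliminaries}
Consider a finite Markov decision process (MDP) with rewards $|r(s,a)|\le r_{\max}$, discount factor $\gamma\in(0,1)$ and a fixed policy $\pi$. Let $P$ be the induced transition matrix on state-action pairs, so that $T^\pi Q=r+\gamma PQ$ and $T^\pi Q^\pi=Q^\pi$.

\begin{assumption}\label{as:mu}
The sampling distribution $\mu$ is positive and stationary for $P$.
\end{assumption}

Write $U=\mathrm{diag}(\mu)$ and $\langle f,h\rangle_\mu=f^\top Uh$. By Jensen's inequality, $\|Pf\|_\mu\le\|f\|_\mu$. The model is a $C^2$ map $\theta\mapsto Q(\theta)$ on $\R^d$ with Jacobian $J=J(\theta)$. We set
\[
H=J^\top UJ,\qquad g=J^\top U(Q-T^\pi Q),\qquad e=Q-Q^\pi,\qquad E=\|e\|_\mu .
\]
A \emph{TD fixed point} is a zero of the semi-gradient $g$. Where $H$ is invertible, $\Pi=JH^{-1}J^\top U$ is the $\mu$-orthogonal projection onto the tangent space of the model, and $\Pi^\perp=I-\Pi$.

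\subsection{The Methods}
At iteration $k$, \emph{stochastic GNTD} \cite[Algorithm 2.1]{gntd} draws $N$ fresh independent tuples with $(s_i,a_i)\sim\mu$ and $(s_i',a_i')\sim P(\cdot\mid s_i,a_i)$. It updates
\begin{equation}\label{eq:sto}
\theta^{k+1}=\theta^k-\beta(\hat H^k+\omega I)^{-1}\hat g^k,\qquad
\hat H^k=\frac1N\sum_i\phi_i\phi_i^\top,\qquad \hat g^k=\frac1N\sum_i\delta_i\phi_i,
\end{equation}
where $\phi_i=\nabla Q(s_i,a_i;\theta^k)$ and $\delta_i=Q(s_i,a_i;\theta^k)-r(s_i,a_i)-\gamma Q(s_i',a_i';\theta^k)$.

Small, undamped population steps on \eqref{eq:loss} follow the equation $\dot\theta=-H^{-1}J^\top U\delta$. Equivalently,
\begin{equation}\label{eq:flow}
\frac{d}{dt}Q(\theta)=-\Pi\delta,\qquad \delta=Q(\theta)-T^\pi Q(\theta_\tg)=e-\gamma Pe_\tg .
\end{equation}
The subscript ``targ'' always denotes evaluation at $\theta_\tg$. For a target period $\Delta\in[0,\infty]$, we define the method $\GN(\Delta)$ as follows.
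\begin{itemize}
\item For $\Delta=0$, take $\theta_\tg=\theta(t)$. This is the \emph{GNTD flow} $\dot\theta=-F(\theta)$, where $F=H^{-1}g$.
\item For $0<\Delta<\infty$, solve \eqref{eq:flow} with $\theta(0)=\theta_\tg=\theta^k$ and set $\theta^{k+1}=S_\Delta(\theta^k):=\theta(\Delta)$.
\item For $\Delta=\infty$, let $\theta^{k+1}$ be any limit point of the same solution. This is \emph{FQI}, with the regression warm-started at $\theta^k$ and run to convergence.
\end{itemize}
For comparison, the TD flow is $\dot\theta=-g$. The idealized gradient TD flow \cite{maei} is $\dot\theta=-\frac12\nabla(g^\top H^{-1}g)$, and the Newton flow underlying \cite{zap} is $\dot\theta=-(Dg)^{-1}g$.

The fitting error of \cite{gntd}, taken over the parameter space $\R^d$, is at least the left side of the following inequality.

\begin{proposition}\label{prop:floor}
Under Assumption \ref{as:mu}, if $Q$ is bounded and $H\succeq\lambda_0I\succ0$ on $\R^d$, then
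\[
\sup_\theta\|\Pi^\perp(Q-T^\pi Q)\|_\mu\ \ge\ (1-\gamma)\sup_\theta E(\theta).
\]
\end{proposition}
\begin{proof}
From any $\theta^0$, follow $\dot\theta=H^{-1}J^\top Ue$. The speed is bounded, so the solution is global. Since $\frac{d}{dt}E^2=2\|\Pi e\|_\mu^2$ and $E$ is bounded, $\Pi e\to0$ along a sequence of times, while $E\ge E(\theta^0)$. For $\delta=e-\gamma Pe$ we have
\[
(1-\gamma)E^2\le\langle e,\delta\rangle_\mu\le(1+\gamma)E\|\Pi e\|_\mu+E\|\Pi^\perp\delta\|_\mu .
\]
If $E(\theta^0)>0$, divide by $E$ and pass to the limit.
\end{proof}

\section{Convergence Results}\label{sec:results}
Our results use only the approximation error and the local geometry of the model. They are proved in Section \ref{sec:proofs}.

\begin{assumption}\label{as:curv}
The point $\theta^\circ$ is a local minimizer of $E$, with value $\eta=E(\theta^\circ)$. For some $R>\eta$, let $\Omega$ be the connected component of $\{E<R\}$ containing $\theta^\circ$. There are $\lambda_0,\kappa>0$ such that, on $\Omega$,
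\begin{equation}\label{eq:curv}
H\succeq\lambda_0I\qquad\text{and}\qquad\big\|\Pi^\perp\nabla^2Q[v,v]\big\|_\mu\le\kappa\|Jv\|_\mu^2\quad\text{for all }v\in\R^d .
\end{equation}
\end{assumption}

The second condition bounds the second fundamental form of the model in $L^2(\mu)$ and does not depend on the parameterization. If $H\succeq\lambda_0I$ everywhere and each $Q(s,a;\cdot)$ is $L_2$-smooth, as in \cite{gntd}, then \eqref{eq:curv} holds for every $R$ with $\kappa=L_2/\lambda_0$.

\subsection{The Accuracy Threshold}
Let $\chi=\kappa\eta$. For $\chi\le1-\gamma$, define
\begin{equation}\label{eq:radii}
R_\pm=\frac{\sqrt{1-\gamma^2}\pm\sqrt{(1-\chi)^2-\gamma^2}}{\kappa}.
\end{equation}

\begin{theorem}\label{thm:acc}
Let Assumptions \ref{as:mu} and \ref{as:curv} hold with $\chi<1-\gamma$ and $R_-<R\le R_+$. Then $\Omega$ contains a TD fixed point, and all TD fixed points in $\Omega$ satisfy $E\le R_-$. From every $\theta^0\in\Omega$, the method $\GN(\Delta)$ is well defined and stays in $\Omega$. With $c_0=\kappa^2(R_+^2-E(\theta^0)^2)/4\in(0,1)$, it satisfies
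\[
\begin{aligned}
E(\theta(t))^2&\le R_-^2+e^{-c_0t}E(\theta^0)^2 &&\text{if }\Delta=0,\\
E(\theta^k)^2&\le R_-^2+\big(1-c_0(1-e^{-\Delta})\big)^kE(\theta^0)^2&&\text{if }0<\Delta\le\infty .
\end{aligned}
\]
\end{theorem}

As a function of $\chi$, the quantity $\kappa R_-$ is convex. It vanishes at $0$ with slope $(1-\gamma^2)^{-1/2}$ and equals $\sqrt{1-\gamma^2}$ at $1-\gamma$. Hence
\[
\frac{\eta}{\sqrt{1-\gamma^2}}\le R_-\le\frac{(1+\gamma)\eta}{\sqrt{1-\gamma^2}} .
\]
Curvature therefore costs less than a factor of two, right up to the threshold. Letting $\kappa\to0$ gives $R_+\to\infty$ and recovers the linear bound $\eta/\sqrt{1-\gamma^2}$. In the realizable case, $R_-=0$ and $R_+=2\sqrt{1-\gamma^2}/\kappa$.

\subsection{The Convergence Threshold}
Accuracy does not imply convergence, which has its own threshold. Define
\[
\rho=1-\gamma-(1+\gamma)\chi,\qquad q_\Delta(\rho)=\frac{\gamma+\rho\,e^{-(\gamma+\rho)\Delta}}{\gamma+\rho}.
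\]

\begin{theorem}\label{thm:conv}
In the setting of Theorem \ref{thm:acc}, suppose that $\chi<\frac{1-\gamma}{1+\gamma}$, that is, $\rho>0$. Then $\Omega$ contains exactly one TD fixed point $\theta^*$, and $\GN(\Delta)$ converges to it from every $\theta^0\in\Omega$. Moreover,
\[
\begin{aligned}
\limsup_{t\to\infty}\|Q(\theta(t))-Q(\theta^*)\|_\mu^{1/t}&\le e^{-\rho}&&\text{if }\Delta=0,\\
\limsup_{k\to\infty}\|Q(\theta^k)-Q(\theta^*)\|_\mu^{1/k}&\le q_\Delta(\rho)<1&&\text{if }0<\Delta\le\infty .
\end{aligned}
\]
\end{theorem}

For FQI, the usual factor $\gamma$ becomes $\gamma/(1-(1+\gamma)\chi)$. Lemma \ref{lem:contract} gives a non-asymptotic form of these rates. Both theorems also apply to $n$-step targets $(T^\pi)^n$, with $\gamma^n$ in place of $\gamma$. The convergence condition then reads $\gamma^n<\frac{1-\chi}{1+\chi}$, which can be met for every $\chi<1$.

\subsection{Sharpness}
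\begin{theorem}\label{thm:sharp}
Fix $\gamma\in(0,1)$. Each statement below is witnessed by finite MDPs with positive transition matrices, and by models for which $\theta^\circ$ is a global minimizer of $E$, $\kappa=1$ and $\eta=\chi$.
\begin{itemize}
\item[(a)] Let $1-\gamma<\chi<1$. There is a model with $d=1$ that satisfies \eqref{eq:curv} everywhere and has no TD fixed point. Started at $\theta^\circ$, every $\GN(\Delta)$ has $E\to\infty$. So do the TD, gradient TD and Newton flows. In all these cases $g\to0$.
\item[(b)] Let $\frac{1-\gamma}{1+\gamma}<\chi<1-\gamma$. There is a model with $d=2$ that satisfies Assumption \ref{as:curv} with $R=R_+$, on which no $\GN(\Delta)$ converges from any $\theta^0\in\Omega\setminus\{\theta^\circ\}$. The GNTD and TD flows approach a periodic orbit.
\item[(c)] Let $0\le\chi<1-\gamma$ and fix $\Delta$. The limiting error $R_-$ in Theorem \ref{thm:acc} cannot be decreased, and the admissible radius $R_+$ cannot be increased. If $\rho>0$, the rates in Theorem \ref{thm:conv} cannot be improved.
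\end{itemize}
\end{theorem}

We make no claim at the two boundary values of $\chi$. The next result shows that the Gauss-Newton matrix cannot be omitted.

\begin{proposition}\label{prop:td}
For every $\gamma\in(0,1)$ and $\epsilon>0$, there are an MDP and a model with $d=2$ and $\eta=0$ for which \eqref{eq:curv} holds on $\R^2$ with every $\kappa>0$, and with the following property. The GNTD flow converges to $Q^\pi$ from every point, but the TD flow has $E\to\infty$ whenever $E(\theta^0)\ge\epsilon$.
\end{proposition}

\subsection{Sample Complexity}
Let $M$, $L_1$ and $L_2$ bound $|Q(s,a;\theta)|$, $\|\nabla Q(s,a;\theta)\|$ and $\|\nabla^2Q(s,a;\theta)\|$ over all $(s,a)$ and $\theta\in\Omega$. Such bounds exist because $\Omega$ is bounded (Lemma \ref{lem:normal}).

\begin{theorem}\label{thm:sample}
In the setting of Theorem \ref{thm:acc}, let $\theta^0\in\Omega$. There are $c,C>0$, depending only on $\gamma,\kappa,\eta,R,E(\theta^0),\lambda_0,M,L_1,L_2$ and $r_{\max}$, with the following property. Let $p\in(0,1)$ and $\varepsilon_N=\sqrt{\log(4K/p)/N}$. If $\beta,\omega,\varepsilon_N\in(0,c]$, then with probability at least $1-p$ the iteration \eqref{eq:sto} satisfies
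\begin{equation}\label{eq:s1}
E(\theta^K)^2\le R_-^2+C\big(e^{-c\beta K}+\beta+\omega+\varepsilon_N\big).
\end{equation}
If also $\rho>0$, then on the same event
\begin{equation}\label{eq:s2}
\|Q(\theta^K)-Q(\theta^*)\|_\mu\le C\big(e^{-\rho\beta K/4}+\varepsilon_N\big).
\end{equation}
\end{theorem}

Neither $\beta$ nor $\omega$ leaves a bias in \eqref{eq:s2}. Keeping both fixed, $K=\mathcal O(\log\varepsilon^{-1})$ iterations with $N=\tilde{\mathcal O}(\varepsilon^{-1})$ give $\|Q(\theta^K)-Q^\pi\|_\mu\le R_-+\sqrt\varepsilon$. The bound of \cite{gntd} for smooth models allows any initialization, but it uses $\tilde{\mathcal O}(\varepsilon^{-1.5})$ samples and has a floor of order $\varepsilon_{\mathcal F}/(1-\gamma)$. By Theorem \ref{thm:sharp}(c), a guarantee of accuracy $R_-$ cannot allow arbitrary initialization, even for the population method.

\section{Proof of Section \ref{sec:results}}\label{sec:proofs}
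Except in Section \ref{sec:examples}, we work under the hypotheses of Theorem \ref{thm:acc}. Define
\begin{equation}\label{eq:G}
\nu(x)=\eta+\frac\kappa2(x^2-\eta^2),\qquad
G(x)=(1-\gamma^2)x^2-\nu(x)^2=\frac{\kappa^2}4(R_+^2-x^2)(x^2-R_-^2).
\end{equation}
The factorization follows from $\nu(x)\mp\sqrt{1-\gamma^2}\,x=\frac\kappa2(x\mp R_-)(x\mp R_+)$.

\subsection{Proof of Theorem \ref{thm:acc}}
The first two lemmas concern only the geometry of the model.

\begin{lemma}\label{lem:proj}
Let $\theta(u)\in\Omega$ and $f(u)\in L^2(\mu)$ be $C^1$ curves, and let $V=\frac{d}{du}Q(\theta(u))$. Then
\[
\big|\langle V,(\Pi f)'-f'\rangle_\mu\big|\le\kappa\|V\|_\mu^2\,\|\Pi^\perp f\|_\mu .
\]
\end{lemma}
\begin{proof}
Fix $u_0$ and put $v=\theta'(u_0)$. Differentiating $\langle J(\theta(u))v,f-\Pi f\rangle_\mu=0$ at $u_0$ gives $\langle V,(\Pi f)'-f'\rangle_\mu=\langle\nabla^2Q[v,v],\Pi^\perp f\rangle_\mu$. Now apply \eqref{eq:curv}.
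\end{proof}

\begin{lemma}\label{lem:normal}
On $\Omega$ we have
\begin{equation}\label{eq:normal}
E\ge\eta\qquad\text{and}\qquad\|\Pi^\perp e\|_\mu\le\nu(E).
\end{equation}
The only critical point of $E^2$ in $\Omega$ is $\theta^\circ$, and it is a nondegenerate minimum. Let $c_1=((2-\chi)^2-\kappa^2R^2)/4>0$. Every point of $\Omega$ is joined to $\theta^\circ$ by a path along which $E$ is nonincreasing and whose image under $Q$ has length at most $R/\sqrt{c_1}$. In particular, $\Omega$ is bounded, and $\Omega\cap\{E\le x\}$ is compact for $x<R$.
\end{lemma}
\begin{proof}
Note that $c_1>0$ because $\kappa R_+<2-\chi$. Consider the auxiliary flow $\dot\theta=-H^{-1}J^\top Ue$, that is, $\dot Q=-\Pi e$. With $y=E^2-\eta^2$ we have $\dot y=-2\|\dot Q\|_\mu^2$. Thus solutions starting in $\Omega$ stay there, have bounded speed, and exist for all $t\ge0$.

At $\theta^\circ$ we have $e=\Pi^\perp e$, so the Hessian of $E^2/2$ is $H+\langle e,\nabla^2Q\rangle_\mu\succeq(1-\chi)H\succ0$. Hence $\theta^\circ$ is asymptotically stable, and its basin $A\subset\Omega$ is nonempty and open.

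Let $n=\|\Pi^\perp e\|_\mu$, so that $n^2=E^2-\|\Pi e\|_\mu^2$. By Lemma \ref{lem:proj},
\[
\Big|\frac{d}{dt}n^2\Big|=2\Big|\Big\langle\dot Q,\frac{d}{dt}(\Pi e)-\dot e\Big\rangle_\mu\Big|\le2\kappa\|\dot Q\|_\mu^2\,n=-\kappa n\dot y .
\]
Therefore $|\frac{d}{dt}\sqrt{n^2+\epsilon}|\le-\kappa\dot y/2$ for every $\epsilon>0$. Along a trajectory in $A$, we have $n\to\eta$ and $y\downarrow0$. Integrating and letting $\epsilon\to0$ proves \eqref{eq:normal} on $A$. Consequently, on $A$,
\[
\|\dot Q\|_\mu^2\ge E^2-\nu(E)^2=\tfrac14\big((2-\chi)^2-\kappa^2E^2\big)y\ge c_1y .
\]
This gives $y(t)\le e^{-2c_1t}R^2$, and also $-\frac{d}{dt}\sqrt y\ge\sqrt{c_1}\|\dot Q\|_\mu$ while $y>0$. So the length of the path of $Q$ after time $t$ is at most $Re^{-c_1t}/\sqrt{c_1}$, and
\[
\|\theta(t)-\theta^\circ\|\le Re^{-c_1t}/\sqrt{c_1\lambda_0}\qquad\text{for all }\theta(0)\in A,\ t\ge0 .
\]
By continuous dependence on the initial point, this bound extends to limits in $\Omega$ of points of $A$. Thus $A$ is also closed in $\Omega$. Since $\Omega$ is connected, $A=\Omega$, and all the claims follow.
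\end{proof}

The next inequality is the source of both thresholds.

\begin{lemma}\label{lem:main}
Fix any $x\ge0$, and put $\ell=x^2-E^2$ and $b=\|\Pi^\perp\delta\|_\mu$. Along \eqref{eq:flow}, whenever $\theta\in\Omega$,
\begin{equation}\label{eq:main}
\dot\ell\ \ge\ -(1-\kappa b)\,\ell+\gamma^2\ell_\tg+G(x).
\end{equation}
\end{lemma}
\begin{proof}
Since $\|e-\delta\|_\mu\le\gamma E_\tg$ and $\|\delta\|_\mu\ge b$, we have $2\langle e,\delta\rangle_\mu\ge E^2+b^2-\gamma^2E_\tg^2$. Lemma \ref{lem:normal} gives $\|\Pi^\perp e\|_\mu\le\nu(E)=\nu(x)-\kappa\ell/2$. Hence
\[
\dot\ell=2\langle e,\delta\rangle_\mu-2\langle\Pi^\perp e,\Pi^\perp\delta\rangle_\mu
\ge E^2-\gamma^2E_\tg^2+b^2-2b\,\nu(x)+\kappa b\ell .
\]
Now use $b^2-2b\,\nu(x)\ge-\nu(x)^2$, $E^2=x^2-\ell$ and $E_\tg^2=x^2-\ell_\tg$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:acc}]
Let $\Delta=0$. At a given point $\theta\in\Omega$, apply \eqref{eq:main} with $x=E(\theta)$. This yields
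\begin{equation}\label{eq:descent}
\langle\nabla E^2,F\rangle\ge G(E)\qquad\text{on }\Omega .
\end{equation}
Since $G>0$ on $(R_-,R_+)$, the flow keeps $E\le\max\{E(\theta^0),R_-\}<R$. It therefore stays in a compact subset of $\Omega$ and is global. While $E>R_-$, \eqref{eq:G} gives $\frac{d}{dt}E^2\le-c_0(E^2-R_-^2)$, which proves the first bound.

Let $\Delta>0$, and take $x=\max\{E(\theta^k),R_-\}$. Then $\ell(0)=\ell_\tg\ge0$ and $G(x)\ge0$, so \eqref{eq:main} and Gronwall's inequality give $\ell\ge0$. The inner flow thus stays in the compact set $\Omega\cap\{E\le x\}$. Using $\ell\geq0$ in \eqref{eq:main} gives $\dot\ell\ge-\ell+G(x)$, whence $\ell(t)\ge(1-e^{-t})G(x)$. By induction, $E(\theta^k)\le\max\{E(\theta^0),R_-\}$ and
\[
\big(E(\theta^{k+1})^2-R_-^2\big)_+\le\big(1-c_0(1-e^{-\Delta})\big)\big(E(\theta^k)^2-R_-^2\big)_+ .
\]
This proves the second bound, including for $\Delta=\infty$.

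By \eqref{eq:descent}, every zero of $F$ in $\Omega$ has $E\le R_-$. For existence, fix $x\in(R_-,R)$. On the boundary of the bounded open set $\Omega\cap\{E<x\}$, \eqref{eq:descent} shows that no convex combination of $F$ and $\nabla E^2$ vanishes. The two fields therefore have the same Brouwer degree, which is $1$ by Lemma \ref{lem:normal}. So $F$ has a zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}
Nearby trajectories can separate in $\|\cdot\|_\mu$ when $\kappa b$ is large. However, \eqref{eq:main} shows that $\ell$ then gains exactly the same factor. We therefore measure lengths relative to $\ell$, as in the Poincar\'e metric of a ball.

Fix $\rho'\in(0,\rho)$ and set
\[
\Lambda=\frac{2\gamma\eta}{\kappa}+\frac{4(\rho-\rho')}{\kappa^2},\qquad \bar x=\sqrt{\eta^2+\Lambda},\qquad\ell=\bar x^2-E^2 .
\]
Since $\kappa^2\Lambda/4=\gamma\chi/2+\rho-\rho'$ and $\gamma^2\eta^2/\Lambda\le\gamma\chi/2$, we have
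\begin{equation}\label{eq:Gbar}
G(\bar x)=\Lambda\Big(1-\gamma^2-\chi-\frac{\kappa^2\Lambda}4-\frac{\gamma^2\eta^2}\Lambda\Big)\ge\Lambda(\gamma-\gamma^2+\rho')>0 .
\end{equation}
In particular $\bar x>R_-$. Let $\mathcal B=\Omega\cap\{E<\bar x\}$. By Lemma \ref{lem:normal}, this open set is connected and $0<\ell\le\Lambda$ on it. By the preceding proof, it is invariant under every $\GN(\Delta)$.

Let $D$ be the Riemannian distance on $\mathcal B$ in which a tangent vector $v$ has length $\|Jv\|_\mu/\ell$. Then
\begin{equation}\label{eq:compare}
\|Q(\theta)-Q(\theta')\|_\mu\le\Lambda D(\theta,\theta'),\qquad\sqrt{\lambda_0}\,\|\theta-\theta'\|\le\Lambda D(\theta,\theta').
\end{equation}

\begin{lemma}\label{lem:contract}
Let $\Phi_t$ be the time-$t$ map of the GNTD flow. For $\theta,\theta'\in\mathcal B$ and $0\le t<\infty$,
\[
D(\Phi_t\theta,\Phi_t\theta')\le e^{-\rho't}D(\theta,\theta'),\qquad D(S_t\theta,S_t\theta')\le q_t(\rho')D(\theta,\theta').
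\]
\end{lemma}
\begin{proof}
Evolve a $C^1$ path of initial points, indexed by $u$, and let $V=\partial_uQ$ and $w=\|V\|_\mu/\ell$. It suffices to bound $w(t)$ by the stated multiple of $w(0)$. The target quantities are those at time $t$ for $\Phi_t$, and those at time $0$ for $S_t$.

The vector field is $C^1$, so the variational equation $\dot V=-\partial_u(\Pi\delta)$ holds. Also $\partial_u\delta=V-\gamma PV_\tg$. Wherever $V\ne0$, Lemma \ref{lem:proj} gives
\[
\frac{d}{dt}\|V\|_\mu\le-(1-\kappa b)\|V\|_\mu+\gamma\|V_\tg\|_\mu .
\]
On the other hand, \eqref{eq:main}, \eqref{eq:Gbar} and $\ell_\tg\le\Lambda$ give
\[
\dot\ell\ge-(1-\kappa b)\,\ell+\gamma\ell_\tg+\rho'\Lambda .
\]
The terms containing $b$ cancel in the quotient. Wherever $w>0$, we obtain
\begin{equation}\label{eq:w}
\ell\,\dot w\le\gamma\ell_\tg(w_\tg-w)-\rho'\Lambda w .
\end{equation}

For $\Phi_t$ we have $w_\tg=w$, so $\dot w\le-\rho'w$.

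For $S_t$ we have $w_\tg=w(0)$, and \eqref{eq:w} first shows that $w\le w(0)$ at all times. The right side of \eqref{eq:w} is then at most $\Lambda(\gamma w(0)-(\gamma+\rho')w)$. Whenever this is negative, $\ell\le\Lambda$ gives $\dot w\le\gamma w(0)-(\gamma+\rho')w$. Hence the positive part of $w-\gamma w(0)/(\gamma+\rho')$ decays at least at rate $\gamma+\rho'$, which gives $w(t)\le q_t(\rho')w(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
By Theorem \ref{thm:acc}, TD fixed points exist in $\Omega$, they all lie in $\mathcal B$, and every trajectory enters $\mathcal B$. They are fixed by $\Phi_t$ and $S_t$, so Lemma \ref{lem:contract} shows that there is only one. The lemma and \eqref{eq:compare} give convergence for $\Delta<\infty$, at the stated rates with $\rho'$ in place of $\rho$. For $\Delta=\infty$, the limit point $\theta^{k+1}$ lies in $\mathcal B$, and continuity of $D$ gives $D(\theta^{k+1},\theta^*)\le q_\infty(\rho')D(\theta^k,\theta^*)$. Finally, let $\rho'\uparrow\rho$.
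\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp} and Proposition \ref{prop:td}}\label{sec:examples}
By Lemma \ref{lem:mdp}, we may work in the Euclidean space $\C\times\R$, with any $Q^\pi$ and with $P(z,t)=(\zeta z,\zeta_0t)$. Here $|\zeta|<1$ and $-1<\zeta_0<1$ are arbitrary.

\paragraph{Plane curves.}
Take $Q^\pi=0$ and $\alpha\in(0,\pi/2)$ with $\sin\alpha<\gamma$. Define $\zeta$ by
\begin{equation}\label{eq:rot}
1-\gamma\zeta=e^{-i\alpha}\cos\alpha .
\end{equation}
This is admissible because $|\gamma\zeta|=\sin\alpha$. Let $Q:\R\to\C$ be a unit-speed curve with signed curvature $\varkappa$, so that $H=1$ and $Q''=i\varkappa Q'$. Define real functions $f,h$ by $f+ih=-e^{-i\alpha}Q\overline{Q'}$. Then
\begin{equation}\label{eq:fh}
g=-f\cos\alpha,\qquad E^2=f^2+h^2,\qquad f'=\varkappa h-\cos\alpha,\qquad h'=\sin\alpha-\varkappa f .
\end{equation}
The circle $Q(\theta)=e^{i\theta}-(1-\chi)$ has $\varkappa=1$, $\theta^\circ=0$ and $\eta=\chi$. For it,
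\begin{equation}\label{eq:circle}
f=\sin\alpha-(1-\chi)\sin(\theta+\alpha),\qquad h=\cos\alpha-(1-\chi)\cos(\theta+\alpha).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Choose $\alpha$ with $1-\chi<\sin\alpha<\gamma$. On the circle, $f>0$ everywhere. On $[0,\pi/2-\alpha)$ we also have $f'<0$, $h>0$ and $h'>0$. As $\theta\uparrow\pi/2-\alpha$, we have $f'\to0$ and $f\to\sin\alpha-(1-\chi)$. We can therefore pick $\theta_1\in(0,\pi/2-\alpha)$ such that $\tau=-f'(\theta_1)/f(\theta_1)>0$ satisfies
\[
(1+\tau^2)f(\theta_1)<\sin\alpha .
\]

Keep the circle for $\theta\le\theta_1$. For $\theta\ge\theta_1$, continue $f$, $h$ and $\varkappa$ by
\[
f(\theta)=f(\theta_1)e^{-\tau(\theta-\theta_1)},\qquad\varkappa=\frac{\cos\alpha-\tau f}{h},\qquad h'=\sin\alpha-\varkappa f .
\]
At $\theta_1$ we have $h+\tau f=\cos\alpha$, so $\varkappa$ is continuous. Afterwards $\cos\alpha-\tau f\ge h(\theta_1)>0$. Whenever $h+\tau f\ge\cos\alpha$, we have $0<\varkappa\le1$ and
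\[
(h+\tau f)'\ge\sin\alpha-(1+\tau^2)f(\theta_1)>0 .
\]
So this inequality persists, the solution is global, and $h$ increases to infinity.

Extend $Q$ as the unit-speed $C^2$ curve with curvature $\varkappa$. Our $f,h$ solve the linear system in \eqref{eq:fh}, so by uniqueness they are the functions associated with this curve. The derivative $(E^2/2)'=h\sin\alpha-f\cos\alpha$ vanishes at $0$ and increases on $[0,\infty)$. Hence $0$ is a global minimizer of $E$. Moreover, $g<0$ everywhere, and $E\to\infty$ and $g\to0$ as $\theta\to\infty$.

The GNTD and TD flows have velocity $f\cos\alpha$. The gradient TD and Newton flows have velocities $-ff'\cos^2\alpha$ and $-f/f'$. All of these are continuous, bounded and positive on $[0,\infty)$, so $\theta\to\infty$.

For $\Delta>0$, the inner flow is a scalar autonomous equation with positive initial velocity, so it is increasing. It is bounded, because the loss \eqref{eq:loss} decreases along it and tends to infinity as $\theta\to\infty$. Thus $\theta^{k+1}\ge S_{\min\{\Delta,1\}}(\theta^k)$. The map $S_{\min\{\Delta,1\}}$ is continuous and moves every point strictly to the right, so $\theta^k\to\infty$.
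\end{proof}

\paragraph{The sphere.}
Let $0\le\chi<1-\gamma$, and take
\[
Q^\pi=(0,1-\chi),\qquad Q(\theta)=\frac{(2\theta,\,1-|\theta|^2)}{1+|\theta|^2},\quad\theta\in\C .
\]
This is the unit sphere without its south pole, and $H$ is a multiple of the identity. We have $\kappa=1$, $\theta^\circ=0$ and $\eta=\chi$. The south pole is at distance $2-\chi>R_+$ from $Q^\pi$, so Assumption \ref{as:curv} holds with $R=R_+$.

Take $\zeta\notin\R$, and write
\[
a_0=1-\gamma\zeta_0,\qquad a_1=1-\gamma\operatorname{Re}\zeta,\qquad m=1-a_0\chi>0 .
\]
In the coordinates $Q=(e^{i\psi}\sin\varphi,\cos\varphi)$, the GNTD flow is
\begin{equation}\label{eq:sphere}
\dot\varphi=\sin\varphi\,\big[(a_0-a_1)\cos\varphi-a_0(1-\chi)\big],\qquad\dot\psi=\gamma\operatorname{Im}\zeta\ne0 .
\end{equation}
Hence $\theta^\circ$ is the only TD fixed point.

With a frozen target $Z=T^\pi Q_\tg$, equation \eqref{eq:flow} reads $\dot Q=Z-\langle Q,Z\rangle Q$. Its solution is a nonnegative combination of $Q_\tg$ and $Z$. Let $z$ denote the complex coordinate of $Q$, and suppose $z_\tg\ne0$. The complex coordinate of $Z$ is $\gamma\zeta z_\tg$ with $\zeta\notin\R$. So $z$ never vanishes, and $Q$ tends to $Z/\|Z\|$, which is the global minimizer of \eqref{eq:loss}.

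At the north pole $Z=(0,m)$, and the linearized equation is $\dot z=\gamma\zeta z_\tg-mz$. For $0<\Delta\le\infty$, the derivative of one iteration at $\theta^\circ$ is therefore multiplication by
\begin{equation}\label{eq:mult}
e^{-m\Delta}+(1-e^{-m\Delta})\,\gamma\zeta/m .
\end{equation}
For $\Delta=\infty$, this follows directly from the formula $Z/\|Z\|$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Since $(1+\gamma)\chi>1-\gamma$, we can choose $\zeta$ near $1$ and $\zeta_0$ near $-1$ with $a_0\chi>a_1$. The bracket in \eqref{eq:sphere} is then positive at $0$, negative at $\pi/2$ and decreasing on $[0,\pi]$. So every nonconstant trajectory approaches one circle of latitude, which is a periodic orbit. The TD flow differs only by a change of time.

For $\Delta>0$, the inequality $a_0\chi>a_1$ says that $\gamma\operatorname{Re}\zeta>m$. Thus \eqref{eq:mult} has modulus greater than one. An orbit from $\theta^0\ne\theta^\circ$ never hits $\theta^\circ$, so it cannot converge to this repelling point. Away from $\theta^\circ$ the iteration map is continuous. It has no fixed point there, because the inner flow strictly decreases \eqref{eq:loss} unless $g(\theta_\tg)=0$. The orbit stays in a compact subset of $\Omega$, so neither $\theta^k$ nor $Q(\theta^k)$ converges.
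\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(c)]
For the radii, use the circle with $\sin\alpha<\gamma<1-\chi$. By \eqref{eq:circle}, $f$ has two zeros in $[0,\pi)$, an interval on which $E$ increases. At these zeros,
\[
E=\cos\alpha\mp\sqrt{(1-\chi)^2-\sin^2\alpha}.
\]
They are stationary for every $\GN(\Delta)$, and their errors tend to $R_\mp$ as $\sin\alpha\uparrow\gamma$. The first zero rules out a smaller limiting error, and the second rules out a larger admissible radius.

For the rates, use the sphere and let $\zeta\to1$ and $\zeta_0\to-1$. Then $m\to\gamma+\rho$. An orbit that converges to $\theta^\circ$ without hitting it has exactly the linearized rate. For $\Delta=0$ this is $\exp(\gamma\operatorname{Re}\zeta-m)$, which tends to $e^{-\rho}$. For $\Delta>0$ it is the modulus of \eqref{eq:mult}, which tends to $q_\Delta(\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:td}]
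Use \eqref{eq:rot} with $Q^\pi=0$. Put $\tau=4\cot\alpha$ and
\[
Q(\theta)=\theta\exp\Big(\frac{i\tau}2\log(\epsilon^2+|\theta|^2)\Big),\qquad\theta\in\C .
\]
Then $E=|\theta|$. With $u=|\theta|^2/(\epsilon^2+|\theta|^2)$, we have $J\theta=(1+i\tau u)Q$ and $J(i\theta)=iQ$. Up to rotations, $J$ is therefore a shear of size at most $\tau$, and $H\succeq(1+\tau)^{-2}I$. The model is the whole plane, so it is flat, and the GNTD flow $\dot Q=-(e^{-i\alpha}\cos\alpha)Q$ converges to $0$. Along the TD flow,
\[
\frac12\frac{d}{dt}|\theta|^2=-\big\langle J\theta,(e^{-i\alpha}\cos\alpha)Q\big\rangle=(4u-1)\cos^2\!\alpha\,|\theta|^2 .
\]
If $|\theta|\ge\epsilon$, then $u\ge1/2$, and $|\theta|$ grows exponentially.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sample}}
Below, $C$ denotes constants with the stated dependence, and $c$ is taken sufficiently small. On $\Omega$, the field $F$, its derivative, and the first two derivatives of $E^2$ are bounded by $C$. Also $\|Jv\|_\mu\le L_1\|v\|$. Hence, for $\theta\in\Omega$ and $E(\theta)<x\le R$, the open ball of radius $(x-E(\theta))/L_1$ about $\theta$ lies in $\Omega\cap\{E<x\}$.

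\begin{lemma}\label{lem:noise}
With probability at least $1-p$, every $k<K$ with $\theta^k\in\Omega$ satisfies
\[
\theta^{k+1}=\theta^k-\beta\big(F(\theta^k)+\xi^k\big),\qquad\|\xi^k\|\le C\big(\varepsilon_N+\omega\|F(\theta^k)\|\big).
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:pinelis} conditionally on $\theta^k$, using the Frobenius norm for matrices. A union bound over $2K$ events gives $\|\hat H^k-H\|+\|\hat g^k-g\|\le C\varepsilon_N$. For small $c$, this implies $\hat H^k\succeq\lambda_0I/2$. The claim follows from the identity
\[
\xi^k=(\hat H^k+\omega I)^{-1}\big[\hat g^k-g-(\hat H^k-H+\omega I)F\big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
We work on the event of Lemma \ref{lem:noise}. Set
\[
x_0=\tfrac12\big(\max\{E(\theta^0),R_-\}+R\big),\qquad c_2=\tfrac14\kappa^2(R_+^2-x_0^2),\qquad y_k=\big(E(\theta^k)^2-R_-^2\big)_+ .
\]
Suppose that $\theta^k\in\Omega$ and $E(\theta^k)\le x_0$. The step has length at most $C\beta$, so the segment to $\theta^{k+1}$ lies in $\Omega$. Taylor's formula and \eqref{eq:descent} give
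\[
E(\theta^{k+1})^2\le E(\theta^k)^2-\beta G(E(\theta^k))+C\beta(\beta+\omega+\varepsilon_N).
\]
Since $c_2\le\kappa^2(R_+^2-E(\theta^k)^2)/4\le1$, it follows that
\begin{equation}\label{eq:rec}
y_{k+1}\le(1-c_2\beta)y_k+C\beta(\beta+\omega+\varepsilon_N).
\end{equation}
For small $c$, this implies $E(\theta^{k+1})\le x_0$. By induction \eqref{eq:rec} holds for all $k<K$, and \eqref{eq:s1} follows.

Now suppose $\rho>0$, and use the distance $D$ with $\rho'=\rho/2$. Put $x_2=\min\{\bar x,R\}$ and $x_1=(R_-+x_2)/2$. For small $c$, \eqref{eq:rec} provides $k_0\le C/\beta$ such that $E(\theta^k)\le x_1$ for $k_0\le k\le K$. If $K<k_0$, then \eqref{eq:s2} holds after enlarging $C$, because its left side is at most $2R$. So assume $K\ge k_0$, and write $D_k=D(\theta^k,\theta^*)$.

Joining $\theta^{k_0}$ and $\theta^*$ to $\theta^\circ$ by the paths of Lemma \ref{lem:normal} shows that $D_{k_0}\le C$. Integrating the derivative of $F$ along paths in $\mathcal B$ from $\theta^*$ shows that $\|F(\theta^k)\|\le CD_k$. Along the flow, $\|\frac{d}{dt}F\|\le C\|F\|$, so
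\[
\|\Phi_\beta\theta^k-\theta^k+\beta F(\theta^k)\|\le C\beta^2\|F(\theta^k)\| .
\]
Both $\theta^{k+1}$ and $\Phi_\beta\theta^k$ lie in a ball of radius $C\beta$ about $\theta^k$. On this ball $E\le(x_1+x_2)/2$, so $D$ is at most $C$ times the Euclidean distance there. Lemmas \ref{lem:contract} and \ref{lem:noise} now give, for $k_0\le k<K$ and small $c$,
\[
D_{k+1}\le e^{-\rho\beta/2}D_k+C\beta\big(\varepsilon_N+(\beta+\omega)D_k\big)\le e^{-\rho\beta/4}D_k+C\beta\varepsilon_N .
\]
Iterating from $k_0$ and using \eqref{eq:compare} proves \eqref{eq:s2}.
\end{proof}

\appendix
\section{Supporting Lemmas}
\begin{lemma}\label{lem:mdp}
Let $\zeta\in\C$ with $|\zeta|<1$, and let $\zeta_0\in(-1,1)$. There are a finite one-action MDP, with positive transition matrix and uniform stationary distribution $\mu$, and a real-linear isometric embedding of $\C\times\R$ in $L^2(\mu)$, under which $P(z,t)=(\zeta z,\zeta_0t)$. Any point of this subspace is $Q^\pi$ for a suitable reward.
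\end{lemma}
\begin{proof}
For large $n\ge3$, the point $\zeta$ is interior to the convex hull of the $n$th roots of unity. Hence $\zeta=\mathbb E\,e^{2\pi iX/n}$ for some $X$ with full support on $\mathbb Z_n$. Let $Y$ be an independent random sign with mean $\zeta_0$. On $\mathbb Z_n\times\{\pm1\}$, let the chain move from $(j,\sigma)$ to $(j+X,\sigma Y)$. The embedding sends $(z,t)$ to the function
\[
(j,\sigma)\mapsto\sqrt2\operatorname{Re}(ze^{2\pi ij/n})+t\sigma .
\]
It is isometric by orthogonality of characters, and taking the expectation over $(X,Y)$ gives the action of $P$. Finally, take $r=(I-\gamma P)Q^\pi$.
\end{proof}

\begin{lemma}[{Pinelis \cite[Theorem 3.5]{pinelis}}]\label{lem:pinelis}
Let $X_1,\dots,X_N$ be independent mean-zero random vectors in a separable Hilbert space, with $\|X_i\|\le B$. Then, for all $t>0$,
\[
\mathbb P\Big(\Big\|\frac1N\sum_iX_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{Nt^2}{2B^2}\Big).
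\]
\end{lemma}

\end{document}
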